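# Exact Compatibility Regions for Gradient Descent: Overparameterized Linear Regression beyond Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Teng, Yuan and Yao call a data distribution compatible with an algorithm on a set of iterations if the excess risk vanishes uniformly over that set. For gradient descent on overparameterized linear regression, they give sufficient conditions under independent subgaussian coordinates and a well-specified model. We give necessary and sufficient conditions under fourth moment assumptions, for three nested classes of distributions with a prescribed covariance: independent features, dependent features, and misspecified models. In each class, one explicit function of the spectrum decides how long training may continue, and the three answers can differ by powers of the sample size. The main step determines, up to constants, the smallest and the largest variance of gradient descent over dependent features with a given covariance, throughout the range of times where consistency is possible. Independent features attain the smallest, and a mixture of two Gaussians attains the largest.

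## 1 Introduction

An overparameterized model can generalize well during one part of training and badly afterwards. To describe this, Xu et al. [1] introduced the *compatibility region*, a set of iterations on which the excess risk tends to zero uniformly. Their main theorem concerns gradient descent (GD) on least squares with $n$ samples and step size $\eta$. It certifies the region $(\omega(1/\eta),o(n/\eta))$ under conditions on three effective dimensions of the covariance, and an unbounded region under the benign overfitting conditions of [2].

Much sharper risk bounds for GD are now known [4, 5, 6]. They assume a well-specified model, and features whose whitened coordinates are independent and subgaussian, or satisfy convex concentration. Under such assumptions, the low-variance directions regularize every sample by about the same amount. For general features this can fail, and the following question remains:

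> *Given the covariance, for exactly how long is gradient descent guaranteed to generalize?*

Our contributions are as follows.

- We characterize all compatibility regions for independent features, for the class of dependent features, and for the class of misspecified models (Theorem 4.1). Only four moments are required.
- We find the worst-case variance of GD over dependent features, and show that independent features are the best case (Theorem 5.1). The two cases agree until an explicit saturation time. Afterwards the first grows without bound, while the second stays put.
- We deduce that the region $(\omega(1/\eta),o(n/\eta))$ needs no effective dimension condition, no independence, no subgaussian tails and no correct specification (Corollary 4.1).

## 2 Related Works

**Independent Features.** Bartlett et al. [2] characterize benign overfitting, and Tsigler and Bartlett [3] give sharp bounds for ridge regression. Wu et al. [4] prove ridge-type bounds for GD, including a matching lower bound on the variance. Kim et al. [5] match the upper and lower bounds on the full risk, and Cheng [6] derives deterministic equivalents for spectral filters. For independent subgaussian coordinates and a single stopping time, the variance condition in part 1 of our main theorem is essentially contained in [4]. We extend it to four moments and to the supremum over the trajectory, and we prove its necessity without independence.

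**Dependent Features.** The upper bounds of [3] allow dependence, but they pay for the condition number of a tail Gram matrix. Gaussian predictions are known to fail for some dependent designs [7, 8], and Huang et al. [9] compute limiting risks for designs with a variance profile. To our knowledge, the worst case over designs with a given covariance has not been determined before.

**Misspecified Models.** Upper bounds in terms of the effective dimension are classical [10, 11], and our sufficiency proof for this class follows them. Shamir [12] shows that interpolation can be inconsistent under misspecification, because it reweights samples by the norms of their tails. Our lower bound uses this mechanism and locates the time at which it takes effect, for every spectrum.

**Techniques.** We borrow the comparison of the GD and ridge filters from [13], and the PAC-Bayesian approach to lower tails of covariance matrices from [14, 15]. We also use leave-one-out identities as in [16], and Kolmogorov's chaining argument. The versions we need are proved below.

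## 3 Preliminaries

### 3.1 Notations

Vectors lie in $\mathbb R^p$, where $p=\infty$ stands for a separable Hilbert space. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The training set consists of $n$ independent draws $(x_j,y_j)$ from a distribution $\mathcal D$. The distribution, the dimension and the step size may all depend on $n$.

### 3.2 Definitions of Compatibility

**Definition 3.1** (Compatibility [1]). Let $\theta_t$ be the iterates of an algorithm, $R$ the excess risk, and $T_n$ nonempty sets of nonnegative integers. A sequence $(\mathcal D_n)$ is *compatible* with the algorithm on $(T_n)$ if $\sup_{t\in T_n}R(\theta_t)\to0$ in probability.

## 4 Analysis of Overparameterized Linear Regression with Gradient Descent

### 4.1 Preliminaries for Overparameterized Linear Regression

**Data Distribution.** Let $\Sigma=\sum_{i=1}^p\lambda_iv_iv_i^\top$, with $n<p\le\infty$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Write $y=x^\top\theta^*+\varepsilon$. As in [1], $\operatorname{Tr}\Sigma$ and $\|\theta^*\|$ are bounded uniformly in $n$. Fix $L\ge6$ and $0<\sigma_0\le\sigma$.

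**Assumption 1** (Features). $\mathbb Ex=0$, $\mathbb Exx^\top=\Sigma$, and
$$\mathbb E\langle x,v\rangle^4\le L\,(\mathbb E\langle x,v\rangle^2)^2\quad\text{for all }v.\tag{1}$$

**Assumption 2** (Residual). $\mathbb E[\varepsilon x]=0$ and $\mathbb E\varepsilon^4\le\sigma^4$.

**Assumption 3** (Correct specification). $\mathbb E[\varepsilon|x]=0$, $\mathbb E[\varepsilon^4|x]\le\sigma^4$ and $\mathbb E[\varepsilon^2|x]\ge\sigma_0^2$.

**Assumption 4** (Independence). The coordinates $\langle x,v_i\rangle$ are independent.

For given $(\Sigma,\theta^*)$, let $\mathcal P_{\rm mis}\supset\mathcal P_{\rm dep}\supset\mathcal P_{\rm ind}$ be the classes of distributions satisfying Assumptions 1–2, 1–3 and 1–4, respectively. The bound $\sigma_0^2$ is used only in lower bounds. Apart from it, all four assumptions follow from those of [1].

**Algorithm and Excess Risk.** Let $X$ have rows $x_j^\top$, let $Y=(y_j)$, and put $\hat\Sigma=X^\top X/n$. For $0<\eta\le1/(2\operatorname{Tr}\Sigma)$, GD is
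$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\frac\eta nX^\top(X\theta_t-Y).$$
The excess risk is $R(\theta)=\frac12\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. The population bias
$$\beta_t=\|\Sigma^{1/2}(I-\eta\Sigma)^t\theta^*\|$$
is nonincreasing in $t$, and $\beta_t^2\le\|\theta^*\|^2/(\eta t)$.

**Effective Dimensions.** We measure time by $\tau=\eta t$ and set
$$N(\tau)=\sum_i\min(1,\lambda_i\tau).$$
The *saturation time* $\tau_*$ is the unique solution of $N(\tau_*)=n$. With $\bar\tau=\min(\tau,\tau_*)$, define
$$
\begin{aligned}
\Psi_{\rm ind}(\tau)&=\frac1n\sum_{i=1}^p\min(1,\lambda_i\bar\tau)^2,\\
\Psi_{\rm dep}(\tau)&=\frac{\tau}{\bar\tau}\cdot\frac1n\sum_{i=1}^n\min(1,\lambda_i\bar\tau),\\
\Psi_{\rm mis}(\tau)&=\min\{\lambda_1\tau,\ N(\tau)/n\}.
\end{aligned}
$$
These functions are continuous and nondecreasing. We extend them to $\tau=0$ and $\tau=\infty$ by limits.

### 4.2 Main Theorem for Overparameterized Linear Regression with Gradient Descent

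**Theorem 4.1.** Fix a sequence of triples $(\Sigma,\theta^*,\eta)$ as above, and nonempty sets $T_n$. Put $s_n=\min T_n$ and $\tau_n=\eta\sup T_n\in[0,\infty]$.

1. A sequence in $\mathcal P_{\rm ind}$ is compatible with GD on $(T_n)$ if and only if
$$\beta_{s_n}\to0\quad\text{and}\quad\Psi_{\rm ind}(\tau_n)\to0.$$
These conditions are also necessary for each sequence in $\mathcal P_{\rm dep}$.
2. Every sequence in $\mathcal P_{\rm dep}$ is compatible with GD on $(T_n)$ if and only if
$$\beta_{s_n}\to0\quad\text{and}\quad\Psi_{\rm dep}(\tau_n)\to0.$$
3. Every sequence in $\mathcal P_{\rm mis}$ is compatible with GD on $(T_n)$ if and only if
$$\beta_{s_n}\to0\quad\text{and}\quad\Psi_{\rm mis}(\tau_n)\to0.$$

The proof is sketched in Section 5 and given in Appendix A. The counterexamples in parts 2 and 3 have subgaussian features and bounded noise, so assuming subgaussian tails would not enlarge these regions.

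**Corollary 4.1.**

- (i) Every sequence in $\mathcal P_{\rm mis}$ is compatible on $(\omega(1/\eta),o(n/\eta))$.
- (ii) Let $R_k=(\sum_{i>k}\lambda_i)^2/\sum_{i>k}\lambda_i^2$. If $R_k=\omega(n)$ for some $k=o(n)$, then every sequence in $\mathcal P_{\rm ind}$ is compatible on $(\omega(1/\eta),\infty)$.
- (iii) For every covariance sequence and all unbounded sets $T_n$, some sequence in $\mathcal P_{\rm dep}$ is not compatible on $(T_n)$.

**Comparison with Xu et al.** Parts (i) and (ii) contain all three statements of Theorem 4.1 in [1]. That paper conjectures that its condition $k_0=O(n)$ cannot be dropped, where $k_0$ is the first $l$ for which $n\lambda_{l+1}$ is at most a fixed multiple of $\sum_{i>l}\lambda_i$. Part (i) drops it. For instance, it covers $\lambda_i=2^{-i}$, where $k_0=\infty$ for large $n$. Part (iii) shows that no condition on the covariance alone gives an unbounded region once independence is removed.

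**Example 4.1.** Suppose $\eta s_n\to\infty$. For the four spectra studied in [1], the exact conditions on $\tau_n$ are as follows. Here $\alpha,\gamma,q>1$ and $0<r<1$.

| Spectrum | $\mathcal P_{\rm ind}$ | $\mathcal P_{\rm dep}$ | $\mathcal P_{\rm mis}$ |
|---|---|---|---|
| $\lambda_i=i^{-\alpha}$ | $o(n^\alpha)$ | $o(n^\alpha)$ | $o(n^\alpha)$ |
| $\lambda_i=1/(i\log^\gamma(i+1))$ | no restriction | $o\big(\frac{n\log^\gamma n}{\log\log n}\big)$ | $o(n\log^{\gamma-1}n)$ |
| $\lambda_i=1/p$, $p=n^q$ | no restriction | $o(n^q)$ | $o(n^q)$ |
| $\lambda_i=\frac1k$ for $i\le k=n^r$, then $\frac1{p-k}$, $p=n^q$ | no restriction | $o(n^{\min(2-r,q)})$ | $o(n)$ |

In the first row, the longest time reached in [1] is of order $n^{(3\alpha+1)/(2\alpha+2)}$, which is polynomially smaller than $n^\alpha$. The last row separates all three classes, and shows that Corollary 4.1(i) is sharp.

## 5 Proof Sketch and Techniques

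### 5.1 A Sharp Time Variant Bound

**Definition 5.1.** For $0<\tau<\infty$, let
$$a_i=\min(1,\lambda_i\tau),\qquad h_i=\max(1,\lambda_i\bar\tau),\qquad b_i=\lambda_i\tau/h_i,$$
$$\ell=\sup\Big\{l\le p:\sum_{i\le l}a_i\le n\Big\},\qquad W(\tau)=\frac1n\sum_{i\le\ell}a_ib_i.$$

Set $c_0=1/(1600L)$. From now on, $c$ and $C$ are positive constants that depend only on $L$ and $\sigma_0/\sigma$, and may change between lines. We take $n$ larger than such a constant.

**Theorem 5.1** (Time variant bound). Let $t\ge1$, $\tau=\eta t$ and $\delta\in(0,1)$.

(a) Suppose $\Psi_{\rm ind}(\tau)\le c_0$ and $\mathcal D\in\mathcal P_{\rm dep}$. With probability at least $1-\delta-C/n$, simultaneously for all $1\le s\le t$,
$$R(\theta_s)\le C\|\theta^*\|^2\Big(\frac1{\eta s}+\frac1{\tau_*}\Big)+\frac{C\sigma^2}{\delta}W(\tau).$$
If $\mathcal D\in\mathcal P_{\rm ind}$, then $W$ may be replaced by $\Psi_{\rm ind}$, and $t=\infty$ is allowed.

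(b) Every $\mathcal D\in\mathcal P_{\rm dep}$ satisfies $\Pr[R(\theta_t)\ge c\sigma^2\Psi_{\rm ind}(\tau)]\ge c$.

(c) If $\Psi_{\rm ind}(\tau)\le c_0$, some $\mathcal D\in\mathcal P_{\rm dep}$ satisfies $\Pr[R(\theta_t)\ge c\sigma^2W(\tau)]\ge c$. Its feature law is an equal mixture of two centered Gaussians.

The condition $\Psi_{\rm ind}(\tau)\le c_0$ excludes no consistent case. When it fails, part (b) gives risk at least $c\sigma^2$ with probability at least $c$, for every distribution in the class.

### 5.2 The Worst Distribution

Up to constants, the variance is $\frac\tau n\sum_i\lambda_iM_{ii}$, where $M=\tau\hat\Sigma(I+\tau\hat\Sigma)^{-2}$ is written in the eigenbasis of $\Sigma$. We show that, on a likely event, $M_{ii}$ has mean at most $Ca_i/h_i$. Also $\sum_iM_{ii}\le n$. These constraints give the upper bound $W$.

The lower bound must saturate the first $\ell$ constraints at once. We let half of the samples carry the entire spectral tail. GD fits their labels through the tail, so these samples barely constrain the leading coordinates. The other half have no tail, and we shrink their leading coordinates as far as possible without losing their influence on the fit. Their label noise is then amplified by the shrinkage.

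For misspecified models, we again let half of the samples carry the tail, and we give the two halves opposite residuals. The first coordinate of GD then obeys a recursion with nonnegative coefficients, which forces it to drift toward the samples without a tail.

## 6 Conclusion

We have characterized the compatibility regions of GD for three classes of regression problems. Independence does not affect the order of the variance before the saturation time, but it is decisive afterwards. Part 1 of Theorem 4.1 is exact for each distribution. Parts 2 and 3 are exact for classes, so an individual distribution may be compatible for longer. A criterion for each individual dependent distribution would have to use more than its covariance.

# Supplementary Materials

## A Proofs for the Main Results

### A.1 Preliminaries

Matrix entries refer to the basis $(v_i)$. We use three elementary facts.

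- **(F1)** If $z$ satisfies (1) and $M\succeq0$, then $\mathbb E(z^\top Mz)^2\le L(\mathbb Ez^\top Mz)^2$. To see this, write the form as a sum of squares and apply Minkowski's inequality.
- **(F2)** If $\xi_j$ are independent and centered with $\mathbb E\xi_j^4\le\kappa$ and $\mathbb E\xi_j^2\le v$, then $\mathbb E(\sum_ju_j\xi_j)^4\le\max(\kappa,3v^2)\|u\|^4$.
- **(F3)** If $0\le U\le1$ and $\mathbb EU\ge q$, then $\Pr[U\ge q/2]\ge q/2$.

By (F1) and Chebyshev's inequality, the event $E_0=\{\eta\operatorname{Tr}\hat\Sigma\le1\}$ has probability at least $1-L/n$.

**Lemma A.1.** If $\tau\le\tau_*$, then $\ell=p$ and $W=\Psi_{\rm ind}$. If $\tau>\tau_*$, then $n\le\ell<p$, $\sum_{i\le\ell}a_i>n-1$ and $\lambda_{\ell+1}\tau_*<1$. For all $\tau$,
$$\tfrac14\min(1,\Psi_{\rm dep})^2\le W\le\Psi_{\rm dep},\qquad\Psi_{\rm ind}\le\min(1,\Psi_{\rm dep}).$$

*Proof.* The first two statements follow from $N(\tau_*)=n$ and $a_i\le1$, together with $b_i=a_i$ for $\tau\le\tau_*$.

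The sequence $b_i=\min(\lambda_i\tau,\tau/\bar\tau)$ is nonincreasing, $a_i=\min(1,b_i)$, and $\Psi_{\rm dep}=\frac1n\sum_{i\le n}b_i$. The weights $(a_i)_{i\le\ell}$ lie in $[0,1]$ and sum to at most $n$, so $W\le\Psi_{\rm dep}$.

For $e\in[0,1]$ we have $a_ib_i\ge eb_i-e^2$. Summing over $i\le n$ with $e=\frac12\min(1,\Psi_{\rm dep})$ gives the lower bound on $W$.

Finally, $\Psi_{\rm ind}(\tau)=W(\bar\tau)\le\Psi_{\rm dep}(\bar\tau)\le\Psi_{\rm dep}(\tau)$, and $\Psi_{\rm ind}(\tau)\le N(\bar\tau)/n\le1$. ∎

The next lemma is a weighted version of the argument in [15].

**Lemma A.2.** Let $z_j$ be finitely or countably many independent vectors satisfying (1), with $\mathbb Ez_jz_j^\top=S\preceq I$. Let $\omega_j\ge0$ sum to one, and put $m=1/\sum_j\omega_j^2$ and $\hat S=\sum_j\omega_jz_jz_j^\top$. If $\operatorname{Tr}S\le m/(384L)$, then
$$\Pr[\hat S\succeq S-\tfrac12I]\ge1-300L/m.$$

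*Proof.* It suffices to treat finite dimension. Indeed, the events for an increasing sequence of coordinate compressions decrease to the stated event.

Put $d=m/(384L)$, $\xi=8d$, and
$$f(u)=\xi\,u^\top(S-\hat S)u-\frac{\xi^2L}{2m}(u^\top Su)^2.$$
Independence and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\mathbb Ee^{f(u)}\le1$.

Let $\pi_v=\mathcal N(v,I/d)$. By Markov's inequality, $\int e^f\,d\pi_0\le e^{d/2}$ except with probability $e^{-d/2}\le283L/m$. For unit $v$ we have $\mathrm{KL}(\pi_v\|\pi_0)=d/2$. The Donsker–Varadhan inequality then gives $\int f\,d\pi_v\le d$ for all unit $v$.

Every Gaussian vector satisfies (1) with constant 3. Hence $\int(u^\top Su)^2d\pi_v\le3(v^\top Sv+\operatorname{Tr}S/d)^2\le12$, and
$$v^\top(S-\hat S)v\le\frac{\operatorname{Tr}(\hat S-S)}d+\frac d\xi+\frac{6\xi L}m=\frac{\operatorname{Tr}(\hat S-S)}d+\frac14.$$
By (F1), $\operatorname{Var}(\operatorname{Tr}\hat S)\le Ld^2/m$. So the trace term exceeds $1/4$ with probability at most $16L/m$. ∎

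Write $\hat\Sigma_{-j}=\hat\Sigma-x_jx_j^\top/n$.

**Corollary A.1.** Under Assumption 1, each of the following conclusions holds with probability at least $1-C/n$.

1. If $N(\tau)\le n/(384L)$, then $I+\tau\hat\Sigma\succeq\frac12(I+\tau\Sigma)$.
2. If $\Psi_{\rm ind}(\tau)\le c_0$, then the event $E_1=\{I+\bar\tau\hat\Sigma_{-1}\succeq\frac{c_0}4(I+\bar\tau\Sigma)\}$ occurs.
3. If Assumption 4 holds and $\Psi_{\rm ind}(\tau_*)\le c_0$, then $XX^\top\succeq\frac n{2\tau_*}I$.

*Proof.* For part 1, apply Lemma A.2 to $z_j=(\Sigma+I/\tau)^{-1/2}x_j$ with equal weights.

For part 2, the inequality $\min(1,c_0x)\le c_0\min(1,x)+\min(1,x)^2$ gives
$$N(c_0\bar\tau)\le2c_0n\le\frac{n-1}{384L}.$$
Apply part 1 to the last $n-1$ samples at time $c_0\bar\tau$. This yields $I+c_0\bar\tau\hat\Sigma_{-1}\succeq\frac14(I+c_0\bar\tau\Sigma)$, which implies $E_1$.

For part 3, the columns $z_i=Xv_i/\sqrt{\lambda_i}\in\mathbb R^n$ are independent and isotropic, and they satisfy (1) by (F2). Take $\omega_i=\min(1,\lambda_i\tau_*)/n$. These weights sum to one, and $m=n/\Psi_{\rm ind}(\tau_*)\ge1600Ln$. Since $XX^\top=\sum_i\lambda_iz_iz_i^\top\succeq(n/\tau_*)\hat S$, Lemma A.2 gives the claim. ∎

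### A.2 Proof for the Bias-Variance Decomposition

Let $\phi_t(\mu)=1-(1-\eta\mu)^t$ and $g_t(\mu)=\phi_t(\mu)/\mu$, with $g_t(0)=\eta t$. Let $\boldsymbol\varepsilon=Y-X\theta^*$. By induction,
$$\theta_t-\theta^*=-(I-\eta\hat\Sigma)^t\theta^*+\zeta_t,\qquad\zeta_t=g_t(\hat\Sigma)X^\top\boldsymbol\varepsilon/n.\tag{2}$$
Thus $\zeta_t$ is the GD iterate for the labels $\boldsymbol\varepsilon$. Define
$$\hat\beta_t=\|\Sigma^{1/2}(I-\eta\hat\Sigma)^t\theta^*\|,\qquad A_t=\Sigma^{1/2}g_t(\hat\Sigma)X^\top/n,\qquad V_t=\|A_t\|_F^2.$$
If $(\mu_k,w_k)$ are the eigenpairs of $\hat\Sigma$ with $\mu_k>0$, then
$$V_t=\sum_k\phi_t(\mu_k)^2\,\frac{w_k^\top\Sigma w_k}{n\mu_k}.\tag{3}$$
For $0\le\eta\mu\le1$ and $\tau=\eta t$,
$$\frac{\tau\mu}{1+\tau\mu}\le\phi_t(\mu)\le\min(1,\tau\mu)\le\frac{2\tau\mu}{1+\tau\mu}.\tag{4}$$
Hence, on $E_0$,
$$\mathcal V(\tau)\le V_t\le4\mathcal V(\tau),\qquad\mathcal V(\tau):=\frac{\tau^2}n\operatorname{Tr}\big[\Sigma\hat\Sigma(I+\tau\hat\Sigma)^{-2}\big].\tag{5}$$
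The function $\mathcal V$ is nondecreasing.

**Lemma A.3.** Under Assumption 3, on $E_0$,
$$\mathbb E\Big[\max_{s\le t}\|\Sigma^{1/2}\zeta_s\|^2\,\Big|\,X\Big]\le C\sigma^2V_t,\qquad\Pr\big[4R(\theta_t)\ge\hat\beta_t^2+\sigma_0^2V_t\,\big|\,X\big]\ge c.$$

*Proof.* Condition on $X$. By (F2) and Minkowski's inequality,
$$\mathbb E\|A\boldsymbol\varepsilon\|^4\le3\sigma^4\|A\|_F^4\quad\text{for every }A.\tag{6}$$
Extend $\phi_s$, and with it $A_s$ and $V_s=\|A_s\|_F^2$, to real $s$ by interpolating $\phi_s$ linearly. For $r\le s$ we have $0\le\phi_r\le\phi_s$, so $(\phi_s-\phi_r)^2\le\phi_s^2-\phi_r^2$. The computation behind (3) now gives
$$\|A_s-A_r\|_F^2\le V_s-V_r.$$
We may assume $V_t>0$. For $u\in[0,1]$, set $G_u=A_s\boldsymbol\varepsilon$, where $V_s=uV_t$. This process is well defined and continuous, and $G_0=0$. By (6), $\mathbb E\|G_u-G_{u'}\|^4\le3\sigma^4V_t^2(u-u')^2$.

The supremum of $\|G_u\|$ is at most the sum over $l\ge0$ of the largest of the $2^l$ dyadic increments of length $2^{-l}$. Its $L^4$ norm is therefore at most
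$$\sum_{l\ge0}\big(2^l\cdot3\sigma^4V_t^24^{-l}\big)^{1/4}\le C\sigma\sqrt{V_t}.$$

For the second claim, (2) and (6) give $\mathbb E[2R(\theta_t)]\ge\hat\beta_t^2+\sigma_0^2V_t$ and $\mathbb E[(2R(\theta_t))^2]\le8\hat\beta_t^4+24\sigma^4V_t^2$. Apply the Paley–Zygmund inequality. ∎

### A.3 Proof for the Bias Bounds

**Lemma A.4.** Under Assumption 1, $\sup_{t\ge0}|\hat\beta_t-\beta_t|\to0$ in probability. Moreover, on $E_0\cap E_1$, whenever $0<\eta s\le\tau$,
$$\hat\beta_s^2\le C\|\theta^*\|^2\Big(\frac1{\eta s}+\frac1{\tau_*}\Big).$$

*Proof.* Let $\Delta=\|\hat\Sigma-\Sigma\|$. Bounding it by the Frobenius norm gives $\mathbb E\Delta^2\le L(\operatorname{Tr}\Sigma)^2/n$. Work on $E_0$, where $I-\eta\hat\Sigma$ and $I-\eta\Sigma$ are both contractions.

If $\eta t\le n^{1/4}$, telescoping gives $|\hat\beta_t-\beta_t|\le\sqrt{\lambda_1}\|\theta^*\|n^{1/4}\Delta$. If $\eta t>n^{1/4}$, the inequality $\mu(1-\eta\mu)^{2t}\le1/(\eta t)$ bounds both $\hat\beta_t^2$ and $\beta_t^2$ by $\|\theta^*\|^2(n^{-1/4}+\Delta)$. This proves the first claim.

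On $E_1$ we have $\Sigma\preceq C(\hat\Sigma+I/\bar\tau)$. The same scalar inequality and $1/\bar\tau\le1/(\eta s)+1/\tau_*$ give the second claim. ∎

### A.4 Proof for the Variance Upper Bound

Put $Q=(I+\tau\hat\Sigma)^{-1}$ and $Q_j=(I+\tau\hat\Sigma_{-j})^{-1}$. On $E_1$,
$$Q\preceq Q_1\preceq C(I+\bar\tau\Sigma)^{-1},\quad\text{so}\quad Q_{ii}\le(Q_1)_{ii}\le C/h_i.\tag{7}$$

**Lemma A.5.** Let $\mathcal D\in\mathcal P_{\rm dep}$, $\tau=\eta t$ and $\Psi_{\rm ind}(\tau)\le c_0$. There is an event $E$ of probability at least $1-C/n$ such that
$$\mathbb E\Big[1_E\sup_{s\le t}\|\Sigma^{1/2}\zeta_s\|^2\Big]\le C\sigma^2W(\tau).$$
For $\mathcal D\in\mathcal P_{\rm ind}$, the same holds with $\Psi_{\rm ind}$ in place of $W$, including for $t=\infty$.

*Proof.* Let $M=\tau\hat\Sigma Q^2$ and $m_i=\mathbb E[1_{E_1}M_{ii}]$. Then
$$\mathbb E[1_{E_1}\mathcal V(\tau)]=\frac\tau n\sum_i\lambda_im_i.$$
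Since $M\preceq\tau\hat\Sigma$, we have $m_i\le\lambda_i\tau$. Since $M\preceq Q$, (7) gives $m_i\le C/h_i$. Use the first bound when $\lambda_i\tau\le1$, in which case $h_i=1$, and the second otherwise. This gives $m_i\le Ca_i/h_i$, so the indices $i\le\ell$ contribute at most $CW$.

Next, $0\preceq M\preceq I$ and $M$ has rank at most $n$, so $\sum_im_i\le n$. If $\ell<p$, Lemma A.1 shows that the remaining indices contribute at most
$$\tau\lambda_{\ell+1}=b_{\ell+1}\le\frac1{n-1}\sum_{i\le\ell}a_ib_i\le2W.$$
The first claim now follows from (5) and Lemma A.3, with $E=E_0\cap E_1$.

For independent features, only $\tau>\tau_*$ needs an argument. Intersect $E$ with the event of Corollary A.1(3). On it, every $\mu_k\ge1/(2\tau_*)$, and hence
$$\phi_t(\mu_k)\le1\le\frac{3\tau_*\mu_k}{1+\tau_*\mu_k}.$$
By (3), $V_t\le9\mathcal V(\tau_*)$ for every $t$. We have shown that $\mathbb E[1_{E_1}\mathcal V(\tau_*)]\le CW(\tau_*)=C\Psi_{\rm ind}(\tau)$. Apply Lemma A.3, and use monotone convergence for $t=\infty$. ∎

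*Proof of Theorem 5.1(a).* Combine (2), Lemmas A.4 and A.5, and Markov's inequality. ∎

### A.5 Proof for the Variance Lower Bounds

Define
$$\Sigma'=\sum_{i\le\ell}\lambda_i'v_iv_i^\top,\qquad\lambda_i'=a_ih_i/\tau.$$
Since $a_i\le b_i$, we have $\Sigma'\preceq\Sigma$. If $\tau\le\tau_*$, then $\Sigma'=\Sigma$.

**Lemma A.6.** Let Assumption 1 hold and $\Psi_{\rm ind}(\tau)\le c_0$. Suppose that:

- (i) the law of $x$ dominates $\frac12P'$ as a measure, where $P'$ is a law that satisfies (1) and has second moment matrix $\Sigma'$;
- (ii) there is an event $F$ with $\Pr[F]\ge3/4$ and $\mathbb E[1_F/(Q_1)_{ii}]\le6h_i$ for all $i\le\ell$.

Then $\Pr[\mathcal V(\tau)\ge cW(\tau)]\ge c$.

*Proof.* The Sherman–Morrison formula gives
$$\mathcal V(\tau)=\frac{\tau^2}{n^2}\sum_{j=1}^n\Gamma_j,\qquad\Gamma_j=\frac{x_j^\top Q_j\Sigma Q_jx_j}{(1+\frac\tau nx_j^\top Q_jx_j)^2}.\tag{8}$$
For $i\le\ell$, let $\pi_i=a_ib_i/(nW)$ and $U_i=1/(h_i(Q_1)_{ii})$. The $\pi_i$ sum to one. Dropping off-diagonal terms and applying Jensen's inequality, we get
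$$D:=\operatorname{Tr}(\Sigma'Q_1\Sigma Q_1)\ge\sum_{i\le\ell}\lambda_i'\lambda_i(Q_1)_{ii}^2=\frac{nW}{\tau^2}\sum_{i\le\ell}\frac{\pi_i}{U_i^2}\ge\frac{nW}{\tau^2}\Big(\sum_{i\le\ell}\pi_iU_i\Big)^{-2}.$$
By (ii) and Markov's inequality, $\sum_i\pi_iU_i\le24$ with probability at least $1/2$. On $E_1$, (7) gives
$$\frac\tau n\operatorname{Tr}(\Sigma'Q_1)\le\frac{C_1}n\sum_{i\le\ell}a_i\le C_1$$
for a constant $C_1$. So, with probability at least $1/4$, the matrix $Q_1$ satisfies both this bound and $D\ge nW/(576\tau^2)$.

Fix such a $Q_1$, and draw $x$ from $P'$. By (F1) and the Paley–Zygmund inequality, $x^\top Q_1\Sigma Q_1x\ge D/2$ with probability at least $1/(4L)$. By Markov's inequality, $\frac\tau nx^\top Q_1x>8LC_1$ with probability at most $1/(8L)$. Since $x_1$ is independent of $Q_1$, (i) yields
$$\Pr[\Gamma_1\ge cnW/\tau^2]\ge\frac14\cdot\frac12\cdot\frac1{8L}.$$
The $\Gamma_j$ are identically distributed. Apply (F3) to the fraction of indices $j$ with $\Gamma_j\ge cnW/\tau^2$, and substitute in (8). ∎

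*Proof of Theorem 5.1(b).* First let $\tau\le\tau_*$ and $\Psi_{\rm ind}(\tau)\le c_0$. Take $P'$ to be the law of $x$, and $F$ the whole space. We have $1/(Q_1)_{ii}\le(Q_1^{-1})_{ii}$, whose mean is at most $1+\lambda_i\tau\le2h_i$. So Lemma A.6 applies, with $W=\Psi_{\rm ind}$.

For general $\tau$, choose $\tau'\le\bar\tau$ with
$$\Psi_{\rm ind}(\tau')=\min\{c_0,\Psi_{\rm ind}(\tau)\}\ge c_0\Psi_{\rm ind}(\tau),$$
and use $\mathcal V(\tau)\ge\mathcal V(\tau')$. Now intersect with $E_0$, and apply (5) and Lemma A.3. ∎

*Proof of Theorem 5.1(c).* Let $\varepsilon$ be uniform on $\{\pm\sigma\}$ and independent of $x$. If $\tau\le4\tau_*$, then $a_i\le b_i\le4\min(1,\lambda_i\bar\tau)$. So $W\le16\Psi_{\rm ind}$, and part (b) with Gaussian features suffices.

Suppose $\tau>4\tau_*$, and let
$$x\sim\tfrac12\mathcal N(0,\Sigma')+\tfrac12\mathcal N(0,2\Sigma-\Sigma').$$
This law has covariance $\Sigma$ and satisfies (1) with constant 6. Condition (i) of Lemma A.6 holds. We verify condition (ii) in three steps.

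**The tail has large trace.** Put $T=\sum_{i>\ell}\lambda_i$. By Lemma A.1,
$$n=N(\tau_*)=\sum_{i\le\ell}\min(1,\lambda_i\tau_*)+T\tau_*.$$
At most $n$ indices $i\le\ell$ have $a_i=1$. By Cauchy–Schwarz, they contribute at most $n\sqrt{c_0}\le n/4$ to the sum. Each other index $i\le\ell$ contributes $a_i\tau_*/\tau$, for a total of at most $n/4$. Thus $T\tau_*\ge n/2$. Since $\tau_*^2\sum_{i>\ell}\lambda_i^2\le c_0n$, we also obtain
$$\frac{T^2}{\sum_{i>\ell}\lambda_i^2}\ge\frac n{4c_0}=400Ln.$$

**The tail Gram matrix is bounded below.** Let $J\subset\{2,\dots,n\}$ index the samples drawn from the second component, and let $J'=\{2,\dots,n\}\setminus J$. Condition on $J$. Let $Z$ be $X_J$ with the first $\ell$ coordinates set to zero. Then $ZZ^\top=\sum_{i>\ell}2\lambda_iz_iz_i^\top$, with independent $z_i\sim\mathcal N(0,I_{|J|})$. By Lemma A.2 with $\omega_i=\lambda_i/T$, the event
$$F=\Big\{ZZ^\top\succeq\frac n{2\tau_*}I\Big\}$$
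has probability at least $1-1/n$.

**A test vector.** We use the identity
$$1/(Q_1)_{ii}=\min\{w^\top(I+\tau\hat\Sigma_{-1})w:\langle w,v_i\rangle=1\}.$$
On $F$, for $i\le\ell$, take $w=v_i-Z^\top(ZZ^\top)^{-1}X_Jv_i$, or $w=v_i$ if $J$ is empty. Then $X_Jw=0$. The samples in $J'$ have no tail, so $X_{J'}w=X_{J'}v_i$. Therefore
$$\frac{1_F}{(Q_1)_{ii}}\le1+\frac{2\tau_*}n\|X_Jv_i\|^2+\frac\tau n\|X_{J'}v_i\|^2.$$
The right side has mean at most $1+4\lambda_i\tau_*+\tau\lambda_i'\le6h_i$. This proves (ii).

Lemma A.6, (5) and Lemma A.3 complete the proof. ∎

### A.6 Proof for the Misspecified Case

**Lemma A.7.** Let $\mathcal D\in\mathcal P_{\rm mis}$, $\tau=\eta t$ and $\Psi_{\rm mis}(\tau)\le c_0$. There is an event $E$ of probability at least $1-C/n$ such that
$$\mathbb E\Big[1_E\max_{s\le t}\|\Sigma^{1/2}\zeta_s\|^2\Big]\le C\sigma^2\Psi_{\rm mis}(\tau).$$

*Proof.* On $E_0$, (4) gives $\mu g_s(\mu)^2\le\tau$ on the spectrum of $\hat\Sigma$. Hence $\|\Sigma^{1/2}\zeta_s\|^2\le\lambda_1\tau\|\boldsymbol\varepsilon\|^2/n$. This settles the case $\Psi_{\rm mis}=\lambda_1\tau$.

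Otherwise $N(\tau)\le c_0n$. Intersect $E_0$ with the event of Corollary A.1(1), and put $e=X^\top\boldsymbol\varepsilon/n$. Since $g_s(\mu)\le2\tau/(1+\tau\mu)$ for $s\le t$,
$$\|\Sigma^{1/2}\zeta_s\|^2\le\frac2\tau\zeta_s^\top(I+\tau\hat\Sigma)\zeta_s\le8\tau e^\top Qe\le16\tau e^\top(I+\tau\Sigma)^{-1}e.$$
The vectors $\varepsilon_jx_j$ are independent and centered. By Cauchy–Schwarz and (F1), the last expression has mean at most $16\sqrt L\sigma^2N(\tau)/n$. ∎

**Lemma A.8.** For each $(\Sigma,\theta^*)$ there is $\mathcal D\in\mathcal P_{\rm mis}$ with the following property. Fix $\delta\in(0,1]$. If $\Psi_{\rm mis}(\eta t)\ge\delta$, then
$$\Pr\big[\|\Sigma^{1/2}\zeta_t\|\ge\sigma\delta^2/1152\big]\ge\delta/64-o(1)\quad\text{as }n\to\infty.$$

*Proof.* Take independent variables $\chi$ uniform on $\{\pm1\}$, $\nu$ uniform on $\{0,1\}$, and $g\sim\mathcal N(0,\Sigma-\lambda_1v_1v_1^\top)$. Set
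$$x=\chi\big(\sqrt{\lambda_1}v_1+\sqrt2\,\nu g\big),\qquad\varepsilon=\sigma\chi(1-2\nu).$$
Then $\mathbb Ex=0$, $\mathbb Exx^\top=\Sigma$ and $\mathbb E[\varepsilon x]=0$. If $A=\lambda_1\langle v_1,v\rangle^2$ and $B=\mathbb E\langle g,v\rangle^2$, then
$$\mathbb E\langle x,v\rangle^4=A^2+6AB+6B^2\le6(A+B)^2.$$
So $\mathcal D\in\mathcal P_{\rm mis}$. The signs $\chi_j$ cancel in $\zeta_t$, so we set them to one. By scaling, we also take $\sigma=1$.

**A positive recursion.** Let $J=\{j:\nu_j=1\}$ and $m=|J|$. Let $Z$ have as rows the vectors $\sqrt2\,g$ of the samples in $J$, and put $K=ZZ^\top/n$. Define $u_s=\sqrt{\lambda_1}\langle v_1,\zeta_s\rangle$ and $f_s=-Z\zeta_s$.

At step $s$, the residuals equal $1-u_s$ outside $J$, and they form the vector $f_s-(1+u_s)\mathbf 1$ on $J$. The GD update is therefore
$$u_{s+1}=(1-\eta\lambda_1)u_s+\frac{\eta\lambda_1}n\big(n-2m+\mathbf 1^\top f_s\big),\qquad f_{s+1}=(I-\eta K)f_s+(1+u_s)\eta K\mathbf 1.$$
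Unrolling the second equation gives
$$\mathbf 1^\top f_s=\sum_{r<s}(1+u_r)\,\mathbf 1^\top(I-\eta K)^{s-1-r}\eta K\mathbf 1.$$
Suppose that $E_0$ holds and $n/4\le m\le n/2$. Then $0\preceq\eta K\preceq I$, so all the quadratic forms in this sum are nonnegative. By induction, $u_s\ge0$ for all $s$. It follows that
$$\mathbf 1^\top f_s/n\ge H_s:=\mathbf 1^\top\phi_s(K)\mathbf 1/n.$$
The sequence $H_s$ is nondecreasing. With $k=\lfloor t/2\rfloor$, unrolling the first equation thus gives $u_t\ge\phi_{t-k}(\lambda_1)H_k$.

Write $\tau=\eta t$. We have $t/2\ge\tau\operatorname{Tr}\Sigma\ge N(\tau)\ge\delta n$, so $k\ge t/3$ for large $n$. Also $\lambda_1\tau\ge\delta$. Now (4) yields
$$u_t\ge\frac\delta3\cdot\frac{\mathbf 1^\top P\mathbf 1}{3n}\ge\frac\delta{36}\cdot\frac{\mathbf 1^\top P\mathbf 1}m,\qquad P=\tau K(I+\tau K)^{-1}.\tag{9}$$

**Bounding the right side.** Condition on $J$ with $n/4\le m\le n/2$. Then $\tau K=\frac2n\sum_{i\ge2}\lambda_i\tau z_iz_i^\top$, with independent $z_i\sim\mathcal N(0,I_m)$. Since $\sum_{i\ge2}a_i\ge\delta n-1$, for large $n$ we can choose $0\le\omega_i\le a_i$ with $\sum_{i\ge2}\omega_i=\delta n/2$. Put
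$$G=\frac1{4n}\sum_{i\ge2}\omega_iz_iz_i^\top\preceq\tau K.$$
Operator monotonicity of $x/(1+x)$ gives $P\succeq G(I+G)^{-1}\succeq G-G^2$. Moreover,
$$\mathbb EG=\frac\delta8I,\qquad\mathbb EG^2=\frac{(\sum_i\omega_i)^2+(m+1)\sum_i\omega_i^2}{16n^2}I\preceq\frac\delta{16}I.$$
So $\mathbf 1^\top P\mathbf 1/m\in[0,1]$ has mean at least $\delta/16$. By (F3), it is at least $\delta/32$ with probability at least $\delta/32$.

Finally, $\Pr[n/4\le m\le n/2]\ge1/2-o(1)$ and $\Pr[E_0]\to1$. The claim follows from (9) and $\|\Sigma^{1/2}\zeta_t\|\ge u_t$. ∎

### A.7 Proof of Compatibility Results

*Proof of Theorem 4.1.*

**Sufficiency.** If $\beta_{s_n}\to0$, then Lemma A.4 and the monotonicity of $\beta_t$ give $\sup_{t\in T_n}\hat\beta_t\to0$ in probability. By (2), it remains to show the same for $\sup_{t\in T_n}\|\Sigma^{1/2}\zeta_t\|$. This follows from Markov's inequality, together with Lemma A.5 in part 1, Lemmas A.1 and A.5 in part 2, and Lemma A.7 in part 3.

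**Necessity of the bias condition.** Suppose $\beta_{s_n}\not\to0$. By Lemmas A.3 and A.4, $R(\theta_{s_n})$ does not tend to zero in probability for any sequence in $\mathcal P_{\rm dep}$. This class is nonempty and contained in $\mathcal P_{\rm mis}$, so the condition is necessary in all three parts.

**Necessity of the second condition.** Let $\Psi$ be the function in the part considered, and suppose $\Psi(\tau_n)\not\to0$. Along a subsequence, there are a fixed $\delta\in(0,1]$ and finite $t_n\in T_n$ with $\Psi(\eta t_n)\ge\delta$.

- In part 1, Theorem 5.1(b) rules out compatibility for each sequence in $\mathcal P_{\rm dep}$.
- In part 2, Lemma A.1 gives $W(\eta t_n)\ge\delta^2/4$. If $\Psi_{\rm ind}(\eta t_n)\le c_0$, take $\mathcal D_n$ from Theorem 5.1(c). Otherwise take Gaussian features and apply Theorem 5.1(b). In both cases, $\Pr[R(\theta_{t_n})\ge c\sigma^2\delta^2]\ge c$.
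- In part 3, we may assume $\beta_{s_n}\to0$. Take $\mathcal D_n$ from Lemma A.8. Then $\hat\beta_{t_n}\to0$ in probability, while $\|\Sigma^{1/2}\zeta_{t_n}\|$ does not. By (2), compatibility fails. ∎

*Proof of Corollary 4.1.* The condition $\eta s_n\to\infty$ implies $\beta_{s_n}\to0$. Part (i) follows from $\Psi_{\rm mis}(\tau)\le\tau\operatorname{Tr}\Sigma/n$, and part (iii) from $\Psi_{\rm dep}(\infty)=\infty$.

For part (ii), let $\tau'=2n/\sum_{i>k}\lambda_i$. The inequality $\min(1,x)\ge x-x^2/4$ gives $N(\tau')\ge2n-n^2/R_k>n$ for large $n$. Hence $\tau_*\le\tau'$, and
$$\Psi_{\rm ind}(\infty)\le\frac kn+\frac{4n}{R_k}\to0.\qquad∎$$

## B Comparisons and Discussions

### B.1 Calculations in Example 4.1

For $\lambda_i=i^{-\alpha}$ and $\tau\ge1$, both $\sum_ia_i$ and $\sum_ia_i^2$ are of order $\tau^{1/\alpha}$, so $\tau_*\asymp n^\alpha$. If $\tau_n=o(n^\alpha)$, then $\Psi_{\rm mis}(\tau_n)\to0$. Otherwise $\Psi_{\rm ind}(\tau_n)\not\to0$. Since the classes are nested, this gives the first row.

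In the other three rows, $\Psi_{\rm dep}(\tau_*)\to0$, as computed below. By Lemma A.1, $\Psi_{\rm ind}(\infty)=\Psi_{\rm ind}(\tau_*)\to0$. Since $\Psi_{\rm dep}$ is linear after $\tau_*$, the condition for $\mathcal P_{\rm dep}$ is $\tau_n=o(\tau_*/\Psi_{\rm dep}(\tau_*))$.

- **Second row.** For $\tau\ge2$ we have $N(\tau)\asymp\tau/\log^{\gamma-1}\tau$. This gives $\tau_*\asymp n\log^{\gamma-1}n$, and the entry for $\mathcal P_{\rm mis}$. The number of indices with $\lambda_i\tau_*\ge1$ is of order $n/\log n$. Summing the remaining terms up to $n$ gives $\Psi_{\rm dep}(\tau_*)\asymp\log\log n/\log n$.
- **Third row.** Here $\tau_*=n$, $\Psi_{\rm dep}(\tau)=\tau/p$ and $\Psi_{\rm mis}(\tau)=\min(\tau/p,p/n)$.
- **Fourth row.** For large $n$, $\tau_*=n-k$ and $\Psi_{\rm dep}(\tau_*)\asymp k/n+n/p$. Also $\Psi_{\rm mis}(\tau)\asymp\tau/n$ for $\tau\le n$.

### B.2 Comparison with Condition Number Bounds

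Consider the fourth spectrum with subgaussian dependent features, at a time $\tau\ge n$. The corresponding unnormalized ridge penalty is $n/\tau$. With the spectrum split at $k$, the variance bound of [3] is of order $\kappa^2(k/n+n/p)$, where $\kappa$ bounds the condition number of the regularized tail Gram matrix. Subgaussianity alone gives $\kappa=O(\tau/n)$.

Theorem 5.1 and Lemma A.1 give the order $(\tau/n)(k/n+n/p)$, which removes one factor of $\kappa$. For example, when $r=1/2$ and $q=2$, the condition number bound vanishes for $\tau=o(n^{5/4})$, whereas the exact range is $\tau=o(n^{3/2})$.
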